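\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}

\title{Bounding the error of adapted batch normalization statistics\\ by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vision models become more robust to corrupted images when their batch normalization statistics are mixed with those of the test batch. Schneider et al.\ (2020) explain the resulting trade-off through bounds $L\le \E[W_2^2]\le U$ on the expected squared Wasserstein distance between the mixed and the true statistics. Their proof combines H\"older's defect formula with a confidence interval for the sample variance. We give a short proof that needs neither. One integration by parts expresses $\E[W_2^2]-L$ as the mean of a positive function, and a line of elementary inequalities bounds this mean. The result holds unconditionally, with an upper bound that improves on $U$ at every confidence level and is asymptotically sharp.
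\end{abstract}

\section{Introduction}

Batch normalization [BN; \cite{ioffe}] standardizes each feature of a network with a mean and a variance collected during training. Under covariate shift these statistics are wrong, while statistics taken from a small test batch are noisy. Schneider, Rusak, Eck, Bringmann, Brendel and Bethge \cite{schneider} interpolate between the two. The main theoretical result of their paper, its Proposition~1, bounds the error of this interpolation for Gaussian features.

The only difficulty in that result is the mean of the mixed standard deviation $\bar\sigma$, which is the square root of a shifted and scaled chi-square variable. The original proof controls the curvature of the square root. The curvature blows up at zero, so the argument is restricted to a confidence interval. We instead integrate by parts against the chi-square density. This produces a weight that vanishes at zero, and no restriction is needed.

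This note makes three contributions:
\begin{itemize}
\item We prove the bounds of \cite{schneider}, with the same constants and for all parameters, by a direct computation without auxiliary lemmas.
\item We remove the qualification by a confidence level, and show that the chi-square quantile in $U$ can be raised to the mean $n-1$.
\item We deduce from the same computation that the new bound is asymptotically sharp.
\end{itemize}

\section{Measuring the error of adapted statistics}\label{sec:model}

We work in the model of \cite{schneider}. Fix source statistics $\mu_s,\sigma_s^2$ and target statistics $\mu_t,\sigma_t^2$ with $\sigma_s,\sigma_t>0$. A test batch consists of independent samples $x_1,\dots,x_n\sim\mathcal N(\mu_t,\sigma_t^2)$, with moments $\hat\mu_t=\frac1n\sum_j x_j$ and $\hat\sigma_t^2=\frac1n\sum_j(x_j-\hat\mu_t)^2$. For a pseudo sample size $N\ge0$, the adapted statistics are
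\[
\bar\mu=\frac{N\mu_s+n\hat\mu_t}{N+n},\qquad
\bar\sigma^2=\frac{N\sigma_s^2+n\hat\sigma_t^2}{N+n}.
\]
Their error is the squared Wasserstein distance between $\mathcal N(\bar\mu,\bar\sigma^2)$ and $\mathcal N(\mu_t,\sigma_t^2)$,
\[
W_2^2=(\bar\mu-\mu_t)^2+(\bar\sigma-\sigma_t)^2 .
\]
Expectations are taken over the test batch. The bounds involve the quantities
\begin{align*}
L&=\left(\sigma_t-\sqrt{\frac{N\sigma_s^2+(n-1)\sigma_t^2}{N+n}}\right)^{2}
+\frac{N^2(\mu_t-\mu_s)^2}{(N+n)^2}+\frac{n\sigma_t^2}{(N+n)^2},\\
D(x)&=\sigma_t^5\,\frac{n-1}{2(N+n)^2}\left(\frac{N\sigma_s^2+x\,\sigma_t^2}{N+n}\right)^{-3/2}.
\end{align*}
For $\alpha\in(0,1)$, let $q=\chi^2_{1-\alpha/2,n-1}$ be the point below which the $\chi^2_{n-1}$ law has mass $\alpha/2$. The upper bound of \cite{schneider} is
\[
U=L+D(q).
\]
When $n=1$ the prefactor of $D$ vanishes, and we read $D\equiv0$ and $U=L$.

\section{Results}

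\paragraph{The bounds hold without a confidence level.}
Proposition~1 of \cite{schneider} asserts $L\le\E[W_2^2]\le U$ at confidence level $1-\alpha$. None of these three quantities is random. We prove the inequalities outright, together with an intermediate bound that does not depend on $\alpha$.

\begin{prop}[Unconditional bounds on the expected squared Wasserstein distance]\label{prop:main}
For all $n\ge1$, $N\ge0$ and $\alpha\in(0,1)$,
\[
L\;\le\;\E[W_2^2]\;\le\;L+D(n-1)\;\le\;U .
\]
\emph{The proof is in \S\ref{app:proof}.}
\end{prop}

The gain can be large for small batches. For $N=0$, $n=2$ and $\sigma_t=1$, the exact value of $\E[W_2^2]-L$ is $\sqrt2-2/\sqrt\pi\approx0.286$. Our bound is $D(1)\approx0.354$, whereas $U-L>10^4$ at $\alpha=0.05$.

\paragraph{The new upper bound is asymptotically sharp.}
The next statement is a by-product and is not used in proving Proposition~\ref{prop:main}.

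\begin{prop}[Matching lower bound]\label{prop:sharp}
For all $n\ge1$ and $N\ge0$ we have $\E[W_2^2]\ge L+D(n+1)$.
\emph{The proof is in \S\ref{app:sharp}.}
\end{prop}

For $n\ge2$, the two propositions place $\E[W_2^2]-L$ between numbers whose ratio is
\[
\frac{D(n-1)}{D(n+1)}=\left(1+\frac{2}{N\sigma_s^2/\sigma_t^2+n-1}\right)^{3/2}.
\]
This tends to $1$ as $n\to\infty$ or $N\to\infty$. In particular, the constant $\frac12$ in $D(n-1)$ cannot be lowered.

\section{Analysis of the Simplification}\label{sec:analysis}

\paragraph{One identity replaces the defect formula and the confidence interval.}
Both proofs first reduce the problem to the Jensen gap $\sqrt{\E[\bar\sigma^2]}-\E[\bar\sigma]$, and this reduction is due to \cite{schneider}. The original then encloses $\bar\sigma^2$ between two quantiles, bounds the second derivative of the square root there, computes $\V[\bar\sigma^2]$, and invokes H\"older's defect formula from \cite{becker}. We replace these four steps by the two displays \eqref{eq:identity} and \eqref{eq:bound}, which give both bounds at once. The quantile enters only afterwards, when we check that $q<n-1$ in order to recover the weaker bound $U$.

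\paragraph{No exceptional event is left to estimate.}
The defect formula bounds the gap of a variable $Y$ by $\V[Y]/(8y_0^{3/2})$ when $Y$ takes \emph{all} its values in an interval with left endpoint $y_0>0$. In \cite{schneider} it is applied to an interval of probability $1-\alpha$, and the complement is not estimated. For general laws this step fails. If $Y=0$ with small probability $\varepsilon$ and $Y=1$ otherwise, the gap is $\varepsilon/2+O(\varepsilon^2)$, while the formula with $y_0=1$ gives less than $\varepsilon/8$. Completing the original argument would therefore take further work specific to the chi-square law. Our computation covers the whole half-line.

\section{Related Work}

Re-estimating BN statistics on a target domain goes back to Li et al.\ \cite{li}. Nado et al.\ \cite{nado} studied it for corrupted images concurrently with \cite{schneider}. The closest work to ours is the appendix of \cite{schneider}, which contains the only earlier argument for the bounds that we know of.

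General estimates of the Jensen gap in terms of moments are given by Becker \cite{becker}, Liao and Berg \cite{liao}, and Gao et al.\ \cite{gao}. Theorem~1 of \cite{liao} also avoids truncation, but for $N=0$ it only gives $\E[W_2^2]\le L+4D(n-1)$. This exceeds $U$ for fixed $\alpha$ and large $n$, because $q/(n-1)\to1$. In the same special case $N=0$, the mean $\E[\bar\sigma]$ is a multiple of $\Gamma(\frac n2)/\Gamma(\frac{n-1}2)$, for which sharp bounds are classical; see the survey \cite{qi}.

Our tools are standard. The integration by parts is the chi-square form of Stein's identity, familiar from shrinkage estimation \cite{efron,hudson}. Brown et al.\ \cite{brown} have used a related identity to improve and to reverse Jensen's inequality. That the median of a gamma law lies below its mean is also classical \cite{groeneveld}. We prove the instances we need. Our contribution is to apply the identity to the difference quotient of the square root, and to observe that the resulting integrand has a concave majorant which gives the sharp constant.

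\section{Discussion and Conclusion}

The error bounds for adapted BN statistics follow from one integration by parts, and the parameter $\alpha$ can be dropped from them. As in \cite{schneider}, the result concerns independent Gaussian samples. The link between the Wasserstein distance and the classification error of a network remains an empirical finding of that paper.

\appendix
\section*{Supplementary Material}
\section{Proofs for the analytical error model}

\subsection{Proof sketch}

The difference $\E[W_2^2]-L$ is a multiple of the Jensen gap of $\bar\sigma$. Rationalizing this difference of square roots produces a linear factor whose product with the chi-square density is an exact derivative. We integrate by parts, and then apply the inequality $(u+v)^2\ge4uv$ and Jensen's inequality.

\subsection{Prerequisites}

We use the textbook laws of the moments of a normal sample: $\hat\mu_t\sim\mathcal N(\mu_t,\sigma_t^2/n)$, and $X=n\hat\sigma_t^2/\sigma_t^2\sim\chi^2_k$ with $k=n-1$. Thus $\E[X]=k$. If $k=0$ then $X=0$. Otherwise $X$ has density $p(x)\propto x^{k/2-1}e^{-x/2}$ on $(0,\infty)$, and differentiation gives
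\begin{equation}\label{eq:density}
\bigl(2x\,p(x)\bigr)'=(k-x)\,p(x).
\end{equation}
We abbreviate
\[
a=\frac{N\sigma_s^2}{N+n},\qquad b=\frac{\sigma_t^2}{N+n},\qquad s(x)=\sqrt{a+bx},\qquad r=s(k).
\]
In this notation $\bar\sigma=s(X)$, $\E[\bar\sigma^2]=r^2$, and $D(x)=\sigma_tb^2k/(2s(x)^3)$.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:proof}

\begin{proof}
\emph{Step 1: reduction to the Jensen gap.}
The last two terms of $L$ are the squared bias and the variance of $\bar\mu$, so they sum to $\E[(\bar\mu-\mu_t)^2]$. The first term is $(r-\sigma_t)^2$, while $\E[(\bar\sigma-\sigma_t)^2]=r^2-2\sigma_t\E[\bar\sigma]+\sigma_t^2$. Hence
\begin{equation}\label{eq:gap}
\E[W_2^2]-L=2\sigma_t\bigl(r-\E[\bar\sigma]\bigr).
\end{equation}
If $n=1$, then $\bar\sigma=r$ and we are done. From now on let $k\ge1$, so that $r>0$.

\emph{Step 2: integration by parts.}
We have $r-s(x)=b(k-x)/(r+s(x))$ and $s'=b/(2s)$. By \eqref{eq:density},
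\begin{equation}\label{eq:identity}
r-\E[\bar\sigma]
=b\int_0^\infty\frac{\bigl(2x\,p(x)\bigr)'}{r+s(x)}\,dx
=b^2\int_0^\infty\frac{x\,p(x)}{s(x)\,(r+s(x))^2}\,dx .
\end{equation}
There are no boundary terms, because $x\,p(x)\to0$ at $0$ and at $\infty$, and $0<1/(r+s)\le1/r$. The last integrand is positive, and $(r+s)^2\ge4rs$. Therefore
\begin{equation}\label{eq:bound}
0\;\le\;r-\E[\bar\sigma]
\;\le\;\frac{b^2}{4r}\,\E\!\left[\frac{X}{a+bX}\right]
\;\le\;\frac{b^2}{4r}\cdot\frac{k}{a+bk}
\;=\;\frac{b^2k}{4r^3},
\end{equation}
where the third inequality is Jensen's, for the concave function $x\mapsto x/(a+bx)$ on $(0,\infty)$. Together with \eqref{eq:gap}, this gives $L\le\E[W_2^2]\le L+D(k)$.

\emph{Step 3: comparison with $U$.}
The variable $\log(X/k)$ has density $f(t)\propto\exp\bigl(\frac k2(t-e^t)\bigr)$, and
\[
f(-t)/f(t)=e^{k(\sinh t-t)}>1\qquad\text{for }t>0 .
\]
So $P(X\le k)>\frac12>\frac\alpha2$, which means $q<k$. Since $D$ is decreasing, $L+D(k)\le L+D(q)=U$.
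\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
The case $n=1$ was settled in Step~1, so let $k\ge1$ and put $h=1/(s\,(r+s)^2)$. As $s$ is positive and concave on $(0,\infty)$, the function $\log h=-\log s-2\log(r+s)$ is convex, and hence so is $h$. Moreover $x\,p(x)/k$ is the $\chi^2_{k+2}$ density, whose mean is $k+2$. Jensen's inequality in \eqref{eq:identity}, followed by $r\le s(k+2)$, yields
\[
r-\E[\bar\sigma]\;\ge\;b^2k\,h(k+2)\;\ge\;\frac{b^2k}{4\,s(k+2)^3}.
\]
The claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{Extension to multivariate and normalized distances}

The two variants considered in \cite{schneider} follow as they do there. For diagonal covariance matrices, $W_2^2$ is the sum of the univariate errors of the coordinates $i$. Linearity of expectation gives
\[
\sum_i\bigl(L_i+D_i(n+1)\bigr)\;\le\;\E[W_2^2]\;\le\;\sum_i\bigl(L_i+D_i(n-1)\bigr)\;\le\;\sum_iU_i .
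\]
For the source-normalized distance, the $i$-th summand is divided throughout by the constant $(\sigma_s^2)_i$.

\end{document}
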